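# False discovery rate of network motifs in paired multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** When one null hypothesis is tested for each pair of entities, the rejections form a network, which is then inspected for paths, cycles and other motifs. We ask whether false discovery rate control for its edges says anything about these motifs. For the Benjamini–Hochberg procedure at level $\alpha$ and a connected motif $H$ with $k$ edges, the answer is a dichotomy. The worst limiting proportion of false copies of $H$ over noisy stochastic block models is $1-(1-\alpha)^k$ if $H$ is a dominating graph, in the sense of extremal graph theory. Otherwise it is $1$, at every level and every signal strength. Thus paths with two or four edges are protected, while paths with three edges are not. For the latent graph procedure of Rebafka, Roquain and Villers, the worst value is $1$ for every motif. We then give two procedures that restore control for any motif, with finite-sample guarantees for an arbitrary true graph. The first attains the optimal signal boundary. Any common threshold needs a squared signal larger by a factor $\gamma(H)$, which is infinite exactly for non-bipartite motifs.

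**Keywords and phrases:** Multiple hypothesis testing, false discovery rate, stochastic block model, network motif, dominating graph.

## 1. Introduction

### 1.1. Context

Rebafka, Roquain and Villers [18] test one hypothesis per pair of entities and regard the false nulls as the edges of a latent graph $A$. In their noisy stochastic block model (NSBM), learning the blocks gives asymptotically optimal power under a false discovery rate (FDR) constraint.

This constraint treats the rejections as a list. With paired hypotheses they are also a graph, and users read compound statements from it: two entities are linked by a short path, or three entities all interact. Such a statement is wrong as soon as one of its edges is false. If errors were independent with probability $\alpha$, a motif with $k$ edges would be false with probability $1-(1-\alpha)^k$. We determine when this calculation is valid, and what can be done when it is not.

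### 1.2. Intuition of the results

Consider a network with two unrelated halves. In the first, $\varepsilon n$ hubs are joined to all the other nodes of that half. The second is a random graph of density $\varepsilon^{2/3}$. It holds most of the edges, so it fixes the threshold of the Benjamini–Hochberg (BH) procedure [4].

With strong signals, BH scatters false edges at density of order $\alpha\varepsilon^{2/3}$. A false edge at a leaf extends every leaf–hub–leaf path ending there. This creates three-edge paths at density $\alpha\varepsilon^{5/3}$, whereas the true ones have density of order $\varepsilon^2$. For small $\varepsilon$, almost all discovered three-edge paths are therefore false. We show that no block model does this to paths with two or four edges.

### 1.3. Contributions and organization of the paper

Section 2 introduces the criterion and an exponent $\gamma(H)$ that governs the problem. Section 3 gives the dichotomy for BH, a finite-sample version of its positive half, and the failure of the latent graph procedure. Section 4 presents two new procedures. Section 5 establishes their validity and the signal boundaries. Proofs are in the appendices.

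### 1.4. Related works

The closest work is by Liang et al. [15], who control the FDR of a list of graph features in graphical models. Our criterion is theirs, applied to the copies of $H$ in the discovered graph. They run BH on the largest $p$-value of each feature, which for copies of $H$ amounts to a common threshold on the edges. Theorem 7 locates the boundary for all such methods and shows how to go below it.

FDR control need not survive post-processing [14], and marginal discoveries can be unreliable [19]. The effect of edge errors on subgraph counts is studied in [3, 8]. The signal boundary for the edges alone is known [2, 1]. Dominating graphs were introduced by Conlon and Lee [9], building on [13], and related exponents appear in [20]. To our knowledge, their link with multiple testing is new.

## 2. Multiple testing framework for motifs

### 2.1. Setting

There are $n$ nodes and $m=\binom n2$ pairs. Graphs are identified with their edge sets, and $A$ is the graph of false nulls. Each pair $a$ has a $p$-value $p_a$, and $G_u=\{a:p_a\le u\}$. A procedure is a data-dependent graph $R$.

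**Assumption 1.** The graph $A$ is deterministic. The null $p$-values are independent, uniform on $[0,1]$, and independent of the other $p$-values.

In the *Gaussian NSBM* with unit variances, the labels $Z_i\in\{1,\dots,Q\}$ are i.i.d. with law $\pi$. Given $Z$, the pairs $\{i,j\}$ belong to $A$ independently with probabilities $w_{Z_i,Z_j}\in(0,1)$. One observes
$$X_{i,j}=\mu_{Z_i,Z_j}\mathbb 1\{\{i,j\}\in A\}+\xi_{i,j},$$
where $\mu_{q,\ell}>0$ and the $\xi_{i,j}$ are i.i.d. $\mathcal N(0,1)$. We set $p_a=\bar\Phi(X_a)$, with $\bar\Phi$ the standard normal tail. Assumption 1 then holds conditionally on $(A,Z)$.

### 2.2. Multiple testing criteria

A *motif* is a connected graph $H$ with $v\ge3$ vertices, $k$ edges and maximum degree $\Delta$. Let $N_H(G)$ be the number of *embeddings* of $H$ in $G$, that is, of injective maps sending edges to edges. Define
$$\mathrm{FDP}_H(R)=\frac{N_H(R)-N_H(R\cap A)}{N_H(R)\vee1},\qquad \mathrm{FDR}_H(R)=\mathbb E[\mathrm{FDP}_H(R)].$$
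For a single edge, these are the usual FDP and FDR. The benchmark is
$$\alpha_H=1-(1-\alpha)^k,\qquad\alpha\in(0,1).$$

### 2.3. The exponent of a motif

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. Write
$$t(F,W)=\int\prod_{ij\in F}W(x_i,x_j)\,dx,\qquad \rho(W)=\int W.$$
A block model $(\pi,w)$ defines a step graphon. So does a graph $G$ on $n$ nodes: $\rho(G)=2|G|/n^2$, and $n^vt(H,G)$ counts the homomorphisms from $H$ to $G$. Tensor powers satisfy $t(F,W^{\otimes j})=t(F,W)^j$. See [17] for these notions.

The graph $H$ is *dominating* if $t(F,W)\le t(H,W)^{|F|/k}$ for every nonempty subgraph $F$ and every graphon $W$. Paths of even length, even cycles, complete bipartite graphs and hypercubes are dominating [9, 13]. A connected dominating graph is bipartite, and all vertices of its smaller side have degree $\Delta$ [9, Proposition 2.3].

Let $\gamma(H)$ be the infimum of the $\gamma>0$ such that
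$$t(H,W)\ge\rho(W)^\gamma\,t(H-f,W)\quad\text{for all edges $f$ of $H$ and all graphons $W$},\tag{1}$$
with $\inf\emptyset=\infty$. Constant graphons show that $\gamma(H)\ge1$, and (1) holds for every finite $\gamma\ge\gamma(H)$.

**Proposition 1.** *Let $H$ be a motif.*

*(i) $\gamma(H)=1$ if and only if $H$ is dominating.*

*(ii) $\gamma(H)<\infty$ if and only if $H$ is bipartite.*

*(iii) The path with $k$ edges has exponent $1$ for even $k$ and $2k/(k+1)$ for odd $k$.*

## 3. Motif error of existing procedures

### 3.1. The Benjamini–Hochberg procedure

For $\gamma\ge1$, let $R^\gamma_\alpha$ be the step-up procedure with critical values
$$c_j=(\alpha/\gamma)(j/m)^\gamma.$$
It returns $G_{c_j}$ for the largest $j$ such that $|G_{c_j}|\ge j$. BH is $R^1_\alpha$.

**Theorem 2** (Dichotomy). *Consider a Gaussian NSBM with graphon $W$, density $\rho=\rho(W)$ and all means equal to $\mu>0$. For every motif $H$,*
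$$\lim_n\mathrm{FDR}_H(R^1_\alpha)=1-\frac{t(H,W)}{t(H,W+s(1-W))},\qquad s=\frac{\alpha\rho}{1-\alpha+\alpha\rho}.\tag{2}$$
*The supremum of (2) over $(Q,\pi,w)$ is $\alpha_H$ if $H$ is dominating, and $1$ otherwise.*

The limit does not involve $\mu$, so a stronger signal does not help. The positive half needs no block model.

**Theorem 3** (Finite-sample bound). *Let Assumption 1 hold, let $\gamma(H)\le\gamma<\infty$, and put $T=R^\gamma_\alpha\cap A$. Then $\mathrm{FDR}(R^\gamma_\alpha)\le\alpha$ and*
$$\mathrm{FDR}_H(R^\gamma_\alpha)\le\alpha_H+\mathbb E\left[1\wedge\frac{v^2/2+\gamma k}{n\,\rho(T)^{\gamma\Delta}}\right].\tag{3}$$

For BH and the four-cycle, the remainder vanishes when $|T|\gg n^{3/2}$. This order is sharp. Indeed, let $A$ be a largest graph without four-cycles, which has of order $n^{3/2}$ edges [11], and give its edges $p$-value zero. BH makes a false rejection with probability tending to one, and then $\mathrm{FDP}_H=1$.

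### 3.2. The latent graph procedure

Let $\theta$ be the NSBM parameter and $\ell_a=\mathbb P_\theta(a\notin A\mid X,Z)$. Let $\mathrm{MFDR}_\theta(\lambda)$ be the expected number of false rejections of the rule $\{\ell_a\le\lambda\}$, divided by its expected number of rejections. The oracle of [18] rejects $a$ when $\mathrm{MFDR}_\theta(\ell_a)\le\alpha$. Its data-driven version plugs in estimates $(\hat\theta,\hat Z)$. These are *consistent* if, up to label switching, $\hat\theta\to\theta$ in probability and $\mathbb P(\hat Z=Z)\to1$.

**Theorem 4.** *For every motif $H$ and all $\alpha,\delta\in(0,1)$, there is a two-block Gaussian NSBM, in which $A$ is an Erdős–Rényi graph, such that the oracle has $\liminf_n\mathrm{FDR}_H\ge1-\delta$. The same holds for the data-driven procedure with any consistent estimates.*

The oracle spends the error budget earned on strong signals inside one small block, where it reports a dense community that does not exist. This is compatible with the guarantees of [18], which concern edges. On an Erdős–Rényi graph with a common mean, by contrast, (2) is at most $\alpha_H$ for every motif.

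## 4. New procedures

### 4.1. Pruning

The first procedure post-processes any graph of rejections, so that no single edge supports too many copies of $H$.

> **Algorithm 1: Pruning**
>
> **Input:** a graph $G$, a motif $H$, a tolerance $\varepsilon\in(0,1)$.
> 1. Set $R=G$ and $L=1+v\log n$.
> 2. While some edge of $R$ is used by more than $LN_H(R)/(\varepsilon|G|)$ embeddings of $H$ in $R$, delete one such edge.
>
> **Output:** $R$.

It runs in polynomial time for fixed $H$. It deletes nothing unless some edge is used more than $L/(k\varepsilon)$ times as often as the average edge.

### 4.2. Checked blocks

The second procedure uses a clustering, but gives each pair of blocks its own error budget, as in the separate analyses of [10, 7]. It accepts a threshold only if the resulting discoveries look homogeneous. This check is borrowed from the regularity method [17].

> **Algorithm 2: Checked blockwise BH**
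>
> **Input:** the $p$-values, any partition of the nodes, a level $\alpha$, tolerances $\varepsilon,\sigma\in(0,1)$.
>
> For each unordered pair of blocks $B,B'$, possibly equal, with at least $\sigma n$ nodes each:
> 1. Let $M_u$ be the $B\times B'$ submatrix of the adjacency matrix of $G_u$, and $d_u$ its mean entry.
> 2. Among the $p$-values of the pairs joining $B$ to $B'$, find the largest $u$ such that
> $$d_u\ge u/\alpha,\qquad d_u\ge\sigma,\qquad\|M_u-d_u\mathbf 1\|\le\varepsilon\sqrt{|B||B'|}.\tag{4}$$
> 3. If $u$ exists, reject the pairs joining $B$ to $B'$ with $p_a\le u$.
>
> **Output:** the graph $R$ of rejected pairs.

Here $\mathbf 1$ is the all-one matrix and $\|\cdot\|$ is the operator norm. The first condition in (4) is that of BH.

## 5. Theoretical properties of the new procedures

### 5.1. Control of the motif error

**Theorem 5** (Pruning). *For all graphs $G$ and $A$, the output of Algorithm 1 satisfies*
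$$|R|\ge(1-\varepsilon)|G|,\qquad \mathrm{FDP}_H(R)\le(L/\varepsilon)\,\mathrm{FDP}(G).$$

Pruning BH at level $\alpha\varepsilon/L$ therefore gives $\mathrm{FDR}_H\le\alpha$ for every $n$ and $A$. This holds whenever BH is valid, including under the positive dependence condition of [5]. No deterministic rule that knows only $G$ and a bound on its FDP can avoid the logarithm.

**Proposition 2.** *Let $H$ be the two-edge path and $J\ge2$. There is a graph $G$ on at most $J2^{J+1}$ nodes such that, for every $R\subset G$ with $|R|\ge|G|/J$, some $A$ gives $\mathrm{FDP}(G)\le16/J$ and $\mathrm{FDP}_H(R)\ge1/2$.*

In the dense regime of [18], Algorithm 2 uses independence to remove the logarithm.

**Theorem 6** (Checked blocks). *Under Assumption 1, with probability at least $1-e^{-n}$, Algorithm 2 satisfies*
$$\mathrm{FDP}_H(R)\le\alpha_H+\sigma^{-k}\left(2k\varepsilon+\frac{4k^2}{\sigma\sqrt n}\right)\tag{5}$$
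*simultaneously for all partitions and all motifs, and also for the single edge.*

*For $\varepsilon=n^{-1/3}$ and $\sigma=1/\log n$, the remainder vanishes for each fixed $H$. With this choice, consider a fixed Gaussian NSBM and a partition that is exact with probability tending to one. Then, with probability tending to one, the block-size requirement and the last two conditions in (4) do not affect the output.*

In (5), the clustering may be wrong and may be computed from the same data.

### 5.2. Signal boundaries

Let $X_a=\mu\mathbb 1\{a\in A\}+\xi_a$, with $A$ deterministic and i.i.d. standard normal noise. For $b\in(0,2)$ and $r>0$, set
$$\rho_n=n^{-b},\qquad\mu=\sqrt{2r\log(1/\rho_n)}.$$
The risk of a procedure is
$$\mathfrak R_H(R)=\sup_{|A|\ge\rho_nm}\mathbb E\left[\mathrm{FDP}(R)+\mathrm{FDP}_H(R)+\frac{|A\setminus R|}{|A|}\right].$$
Rejecting nothing has risk $1$. A *thresholding procedure* has the form $G_{\hat u}$, where $\hat u$ is any measurable function of the whole matrix $X$.

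**Theorem 7** (Boundaries). *Let $H$ be a motif.*

*(i) If $r>\gamma(H)$ and $b<1/(\Delta\gamma(H))$, the thresholding procedure $R^{\gamma(H)}_{1/\log n}$ has $\mathfrak R_H\to0$.*

*(ii) If $r<\gamma(H)$, there is $b_0=b_0(H,r)>0$ such that, for $b<b_0$, every thresholding procedure has $\liminf\mathfrak R_H\ge1$.*

*(iii) If $r>1$, then for every $b$, BH at level $\varepsilon^2/L$ followed by Algorithm 1, with $\varepsilon=1/\log n$, has $\mathfrak R_H\to0$.*

*(iv) If $r<1$, every procedure has $\liminf\mathfrak R_H\ge1$.*

Part (iv) is the known boundary for the edges alone [2, 1]. By (iii), reliable motifs cost no extra signal at first order. With a common threshold, $\mu^2$ must be multiplied by $3/2$ for three-edge paths, and no constant factor suffices for triangles.

## 6. Conclusion and discussion

Looking at the graph structure was proposed in [18] as a way to gain power. For non-dominating motifs, it also removes a loss that no common threshold can avoid.

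Our results have three limitations. Power is measured on edges, and pruning may discard most true copies of $H$ when they rest on few edges. The thresholding boundary is established only for small $b$. Finally, we have no closed form for $\gamma(H)$ for general bipartite motifs.

## Appendix A: Proofs for Section 2

Subgraphs of $H$ are taken on all $v$ vertices, which does not change their densities.

**Lemma 1.** *If $\gamma(H)\le\gamma<\infty$, then for all $F\subset H$ and all graphons $W$,*
$$t(F,W)\,\rho(W)^{\gamma(k-|F|)}\le t(H,W).\tag{6}$$
*Consequently, if $\rho(W)>0$ and $s\ge0$,*
$$\sum_{F\subset H}t(F,W)s^{k-|F|}\le t(H,W)\left(1+s/\rho(W)^\gamma\right)^k.\tag{7}$$

*Proof.* We may assume $\rho=\rho(W)>0$. For $s\in[0,1]$, the graphon $U_s=(W+s)/2$ has density at least $\rho/2$. Put $h(s)=t(H,U_s)$. By (1),
$$h'(s)=\tfrac12\sum_ft(H-f,U_s)\le\tfrac k2(2/\rho)^\gamma h(s).$$
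Hence $h(\rho^\gamma)\le Ch(0)$ with $C=\exp(k2^{\gamma-1})$. Since $2^kh(s)$ is the left side of (7), this gives (6) with an extra factor $C$. Apply that bound to $W^{\otimes j}$, take $j$th roots and let $j\to\infty$ to remove $C$. Summing over $F$ gives (7). □

*Proof of Proposition 1.* (i) If $H$ is dominating, then
$$\rho(W)\,t(H-f,W)\le t(H,W)^{1/k}\,t(H,W)^{(k-1)/k},$$
so $\gamma(H)=1$.

Conversely, assume $\gamma(H)=1$. Fix $W$ and $q\in(0,1]$ with $q^k\ge t(H,W)$. Let $W'$ have two parts of mass $1/2$. It carries $W^{\otimes j}$ on the first, equals $q^j$ on the second, and vanishes between them. Since $H$ is connected, $t(H,W')\le q^{jk}$. Also $\rho(W')\ge q^j/4$ and $t(F,W')\ge2^{-v}t(F,W)^j$. Then (6) gives
$$t(F,W)^j\le2^v4^kq^{j|F|}.$$
Take $j$th roots, let $j\to\infty$, and let $q^k$ decrease to $t(H,W)$. This shows that $H$ is dominating.

(ii) If $H$ is bipartite with sides of sizes $x$ and $y$, two applications of Jensen's inequality give $t(H,W)\ge t(K_{x,y},W)\ge\rho(W)^{xy}$. So $\gamma(H)\le xy$. Otherwise, a complete bipartite graphon violates (6) with $F=\emptyset$ for every $\gamma$.

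(iii) Write $P_k$ for the path with $k$ edges. Even paths are dominating, so let $k$ be odd. Domination for $P_{k+1}$ gives
$$t(P_k-f,W)\le t(P_{k+1},W)^{\frac{k-1}{k+1}}\le t(P_k,W)^{\frac{k-1}{k+1}}.$$
Together with the Blakley–Roy inequality $\rho(W)^k\le t(P_k,W)$ [6], this yields (1) for $\gamma=2k/(k+1)$.

For the lower bound, take three blocks of masses $\varepsilon$, $1/2-\varepsilon$ and $1/2$. Let $W$ equal $1$ between the first two, $q=\varepsilon^{(k+1)/(2k)}$ inside the third, and $0$ elsewhere. As $\varepsilon\to0$,
$$t(P_k,W)\lesssim\varepsilon^{(k+1)/2},\qquad t(P_{k-1},W)\gtrsim\varepsilon^{(k-1)/2},\qquad\rho(W)\gtrsim q.$$
Applied to an end edge, (1) forces $q^\gamma\lesssim\varepsilon$, that is, $\gamma\ge2k/(k+1)$. □

## Appendix B: Proofs for Section 3

Changing one pair of a graph changes $N_H$ by at most $2kn^{v-2}$, and changing all pairs at one node changes it by at most $vn^{v-1}$. For graphs with independent edges, and for block models, the Efron–Stein inequality thus gives
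$$\operatorname{Var}N_H=O(n^{2v-2})\quad\text{and}\quad\operatorname{Var}N_H=O(n^{2v-1}),\tag{8}$$
respectively. In particular, $N_H/n^v\to t(H,W)$ in probability in a block model with graphon $W$.

### B.1. Proof of Theorem 2

The distribution function $\beta$ of a non-null $p$-value is strictly concave, with infinite slope at $0$. The graphs $G_u$ and $G_u\cap A$ are block models with graphons $\beta(u)W+u(1-W)$ and $\beta(u)W$. So $|G_u|/m$ converges in probability to $D(u)=\rho\beta(u)+(1-\rho)u$, uniformly in $u$ by monotonicity.

The ratio $D(u)/u$ decreases strictly from $\infty$ to $1$. The BH threshold $\max\{u:|G_u|/m\ge u/\alpha\}$ therefore converges to the positive root $u^*$ of $D(u)=u/\alpha$. This equation reads $u^*/\beta(u^*)=s$. Sandwiching the output between $G_{u^*-\eta}$ and $G_{u^*+\eta}$ and letting $\eta\to0$ proves (2).

Suppose that $H$ is dominating. Since $1+s/\rho\le1/(1-\alpha)$, inequality (7) gives
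$$t(H,W+s(1-W))\le t(H,W)(1-\alpha)^{-k}.$$
So (2) is at most $\alpha_H$. Constant graphons with $\rho\to0$ approach this value.

Suppose that $H$ is not dominating. By Proposition 1, some $W$ and $f$ satisfy $t(H,W)<\rho(W)t(H-f,W)$. By $L^1$ approximation, we may take $W$ to be a step function with values in $(0,1)$. Its tensor powers are again block models, and along them the ratio of the two sides tends to $0$. Finally, $W+s(1-W)\ge\max(W,s)$ and $s\ge\alpha\rho$, so
$$t(H,W+s(1-W))\ge\alpha\rho\,t(H-f,W).$$
Hence (2) tends to $1$ along the tensor powers. □

### B.2. Proof of Theorem 3

Write $R=R_\alpha^\gamma$ and $U=R\setminus A$. We may assume $m_0=m-|A|>0$. Put
$$s=|U|/m_0,\qquad\tau=|T|/m,\qquad y=s/(\tau^\gamma+s),$$
with $0/0=0$.

*Step 1: the number of false edges.* We use the usual leave-one-out argument [12]. For a null pair $a$, let $j_a$ be the number of rejections when $p_a$ is replaced by $0$. Then $a\in R$ if and only if $p_a\le c_{j_a}$, and in that case $|R|=j_a$. As $j_a$ is independent of $p_a$,
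$$\mathbb E\big[|U|/c_{|R|}\big]=m_0.$$
Since $c_j\le\alpha j/m$, we get $\mathrm{FDR}\le\alpha$. Next, $\tau\le|R|/m\le\min(1,\tau+s)$, so
$$(|R|/m)^\gamma\le\tau^\gamma+\gamma s\le\gamma(\tau^\gamma+s).$$
Thus $y\le\alpha s/c_{|R|}$, and $\mathbb E[y]\le\alpha$.

*Step 2: their position.* Permuting the null $p$-values preserves the law of the data, fixes $T$ and permutes $U$. Given $(T,|U|)$, the set $U$ is therefore uniform among the sets of null pairs of its size. It contains $j$ given null pairs with probability at most $s^j$.

Assume $T\ne\emptyset$ and put $\rho=\rho(T)=(1-1/n)\tau$. Classify injective maps by the set $F$ of edges of $H$ that they send into $T$. By (7),
$$\mathbb E\big[N_H(R)\,\big|\,T,|U|\big]\le n^v\sum_Ft(F,T)s^{k-|F|}\le\frac{n^vt(H,T)}{(1-1/n)^{\gamma k}(1-y)^k}.$$

*Step 3: the true copies.* A homomorphism that identifies two given vertices $x,x'$ is determined by its restriction to $H-x$. By (6), there are at most $n^{v-1}\rho^{-\gamma\Delta}t(H,T)$ of these. Hence
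$$N_H(T)\ge(1-\delta)\,n^vt(H,T),\qquad\delta=\frac{v^2}{2n\rho^{\gamma\Delta}}.$$
Also $t(H,T)>0$, again by (6).

*Step 4.* If $T=\emptyset$ or $\delta\ge1$, the quantity inside the expectation in (3) equals $1$. Otherwise, Jensen's inequality for $1/N_H(R)$ gives
$$\begin{aligned}\mathbb E\big[\mathrm{FDP}_H\,\big|\,T,|U|\big]&\le1-(1-\delta)(1-1/n)^{\gamma k}(1-y)^k\\&\le1-(1-y)^k+\delta+\gamma k/n.\end{aligned}$$
The remainder may be capped at $1$. The map $y\mapsto1-(1-y)^k$ is concave and increasing, so Step 1 gives (3). □

### B.3. Proof of Theorem 4

Let all connection probabilities equal $w<\min(1/2,1-\alpha)$. Take $\pi_1=\sqrt{\alpha w}$, $\mu_{1,1}=1$, $\mu_{1,2}=\mu$ and $\mu_{2,2}=2\mu$. Inside block 1, the $\ell$-value is strictly decreasing in the observation. Let $\lambda\in(0,1)$ be its value at $0$, which does not depend on $\mu$.

The rule $\{\ell_a\le\lambda\}$ rejects a null pair inside block 1 with probability $1/2$. For all other pairs, both error probabilities vanish as $\mu\to\infty$. Therefore
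$$\limsup_{\mu\to\infty}\mathrm{MFDR}_\theta(\lambda)\le\frac{\pi_1^2/2}{(1-\pi_1^2)w}=\frac{\alpha}{2(1-\alpha w)}<\alpha.$$
Fix $\mu>1$ with $\mathrm{MFDR}_\theta(\lambda)<\alpha$. The MFDR is nondecreasing in the threshold [18, Lemma 2]. So the oracle rejects every pair inside block 1 with $X_a\in[1,2]$.

The data-driven procedure does the same with probability tending to one. Indeed, the $\ell$-values on $[1,2]$ are strictly below $\lambda$. Both they and $\mathrm{MFDR}_\theta(\lambda)$ are continuous in $\theta$ [18, Proposition 3].

Given $Z$, the pairs inside block 1 fall in $[1,2]$ independently, with probability at least $c=\bar\Phi(1)-\bar\Phi(2)$. By (8),
$$N_H(R)\ge(\pi_1^vc^k-o_P(1))n^v,\qquad N_H(A)=(w^k+o_P(1))n^v.$$
Thus $\liminf\mathrm{FDR}_H\ge1-c^{-k}\alpha^{-v/2}w^{k-v/2}$. Since $k\ge v-1>v/2$, it suffices to take $w$ small. □

## Appendix C: Proofs for Section 5

### C.1. Proofs of Theorem 5 and Proposition 2

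*Proof of Theorem 5.* We use the harmonic potential $h(N)=\sum_{i\le N}1/i$, as in the analysis of greedy covering [16]. Initially $h(N_H(G))\le L$. A deletion that lowers the count from $N$ to $N'$ lowers $h$ by at least $(N-N')/N>L/(\varepsilon|G|)$. So there are at most $\varepsilon|G|$ deletions.

At the end, every false embedding uses one of at most $|G\setminus A|$ false edges. Each of these is used by at most $LN_H(R)/(\varepsilon|G|)$ embeddings. □

*Proof of Proposition 2.* Let $G$ be the disjoint union, over $j=1,\dots,J$, of $2^{J-j}$ stars with $2^j$ leaves. It has $J2^J$ edges and fewer than $2^J$ stars. If star $i$ keeps $d_i$ edges in $R$, then $N=N_H(R)=\sum_id_i(d_i-1)>0$.

For $x>0$, at most $2^{J+1}/x$ stars have $d_i\ge x$. With $\lambda=N/2^{J+3}$, this gives
$$\sum_{d_i\le\lambda}d_i^2\le\int_0^\lambda2x\,\frac{2^{J+1}}x\,dx=N/2.$$
So the stars with $d_i>\max(\lambda,1)$ carry at least half of the embeddings. They have at most $2N/\lambda=2^{J+4}$ edges in $R$. Take for $A$ the graph $G$ without these edges. □

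### C.2. Proof of Theorem 6

For a graph $G$ and node sets $S,S'$, let $G(S,S')$ count the $(i,j)\in S\times S'$ with $\{i,j\}\in G$.

*A uniform bound on the null edges.* The variable $(G_u\setminus A)(S,S')$ is a weighted sum of independent indicators. Its mean is at most $u|S||S'|$, and its squared weights sum to at most $2|S||S'|$. By Hoeffding's inequality, it exceeds $u|S||S'|+2\sqrt{n|S||S'|}$ with probability at most $e^{-4n}$. Take a union bound over $S,S'$ and $u\in\{1/n,\dots,1\}$, and round $u$ upward. With probability at least $1-e^{-n}$, for all $S,S',u$,
$$(G_u\setminus A)(S,S')\le(u+1/n)|S||S'|+2\sqrt{n|S||S'|}.$$

We work on this event, which does not involve the partition. Put $T=R\cap A$ and $\zeta=3/(\sigma\sqrt n)$. Consider a pair of blocks with a selected threshold $u$, and let $d=d_u$. By (4), for $S\subset B$ and $S'\subset B'$,
$$\begin{aligned}R(S,S')&\le d|S||S'|+\varepsilon|B||B'|,\\T(S,S')&\ge(1-\alpha)d|S||S'|-(\varepsilon+\zeta)|B||B'|.\end{aligned}\tag{9}$$
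By bilinearity, these bounds extend from sets to $[0,1]$-valued weights on $B$ and $B'$.

*Counting.* We follow the proof of the counting lemma [17]. Assign the vertices of $H$ to blocks so that each edge $f$ goes to a pair of blocks with a selected threshold, and call its density $d_f$. Other assignments contribute no embedding. Let $\Omega$ be the number of maps respecting the assignment, and $D=\prod_fd_f\ge\sigma^k$.

In the homomorphism count, replace the edge indicators by constants one at a time. When all vertices outside the current edge are fixed, the other factors split into $[0,1]$-valued weights on its two endpoints, so (9) applies. The count in $R$ is thus at most $(D+k\varepsilon)\Omega$. The count in $T$ is at least $((1-\alpha)^kD-k\varepsilon-k\zeta)\Omega$.

At most $k^2\Omega/(\sigma n)$ of the maps are non-injective. The number of embeddings in $T$ is therefore at least
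$$\left[(1-\alpha)^k-\sigma^{-k}\left(2k\varepsilon+\frac{4k^2}{\sigma\sqrt n}\right)\right](D+k\varepsilon)\,\Omega.$$
If the bracket is negative, (5) is trivial. Otherwise, summing over assignments proves it.

*The checks are inactive in the NSBM.* Condition on $Z$. With probability tending to one, all true blocks have size of order $n$. Fix two of them, and let $\Psi$ be the continuous distribution function of the $p$-values between them.

A matrix of size at most $n\times n$, with centered entries in $[-1,1]$ that are independent, possibly up to symmetry, has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$ [21, Section 4.4]. Hence $\|M_u-\Psi(u)\mathbf 1\|=O_P(\sqrt n)$ simultaneously at the points $u_i$ defined by $\Psi(u_i)=i/n$. The zero diagonal contributes at most $1$.

Between these points, $0\le M_u-M_{u_i}\le M_{u_{i+1}}-M_{u_i}$ entrywise, and the norm is monotone on nonnegative matrices. The bound therefore holds uniformly in $u$. Replacing $\Psi(u)$ by $d_u$ at most doubles it. So the last condition in (4) holds for all $u$, with probability tending to one.

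Finally, $\Psi(u)/u\to\infty$ as $u\to0$. Some fixed $u>0$ thus satisfies $d_u\ge u/\alpha$ with probability tending to one. The density at the largest threshold meeting the first condition then exceeds $\sigma$. □

### C.3. Proof of Theorem 7

*A power bound.* Let $r>\gamma\ge1$ and $\alpha=n^{-o(1)}$. Put $u=(\alpha/\gamma)(\rho_n/2)^\gamma=\rho_n^{\gamma+o(1)}$. Then $\mu-\bar\Phi^{-1}(u)\to\infty$, so $|A\setminus G_u|/|A|\to0$ in mean, uniformly in $A$. Whenever $|G_u|\ge\rho_nm/2$, we have $u\le c_{|G_u|}$, and hence $G_u\subset R^\gamma_\alpha$. Therefore
$$\sup_{|A|\ge\rho_nm}\mathbb E\big[|A\setminus R^\gamma_\alpha|/|A|\big]\to0.\tag{10}$$

*Part (i).* By (10), $\rho(T)\ge\rho_n/4$ with probability tending to one. Since $n\rho_n^{\gamma(H)\Delta}\to\infty$, Theorem 3 concludes.

*Part (iii).* Let $G$ be the BH graph, so that $\mathrm{FDR}(G)\le\varepsilon^2/L$. Theorem 5 gives $\mathrm{FDR}_H(R)\le\varepsilon$ and $\mathrm{FDR}(R)\le\mathrm{FDR}(G)/(1-\varepsilon)$. With probability tending to one, $\mathrm{FDP}(G)\le1/2$. Then $|G|\le2|A|$, and pruning removes at most $2\varepsilon|A|$ edges. Now use (10) with $\gamma=1$.

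For the lower bounds, put $x_n=\mu+(\log n)^{1/4}$ and $\beta_n=\bar\Phi(x_n-\mu)$. Then
$$\beta_n\to0,\qquad\beta_n=n^{-o(1)},\qquad\bar\Phi(x_n)=\rho_n^rn^{-o(1)}.$$

*Part (ii).* Choose $r<r'<\gamma(H)$. Some graphon violates (1) with exponent $r'$. By sampling from it, so does a finite graph $G_0$, with $n_0$ nodes and density $\rho_0\in(0,1)$:
$$t(H,G_0)<\rho_0^{r'}\,t(H-f,G_0).$$
Let $j$ be the largest integer with $\rho_0^j\ge2\rho_n$, and put $\kappa_n=t(H-f,G_0)^j$. There is a constant $C$, depending only on $H$ and $G_0$, such that $n_0^j\le n^{Cb}$ and $\kappa_n\ge n^{-Cb}$. Set $b_0=1/(C+r)$ and let $b<b_0$.

Build $A$ by replacing each node of $G_0^{\otimes j}$ with $\lfloor n/n_0^j\rfloor$ twins, leaving the remaining $o(n)$ nodes isolated. For large $n$, we have $|A|\ge\rho_nm$ and
$$N_H(A)=O(n^v\rho_n^{r'}\kappa_n),\qquad N_{H-f}(A)\ge n^v\kappa_n/2.$$
The second bound uses that only $O(n^{v-1})$ maps are non-injective.

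Let $G=\{a:X_a\ge x_n\}$. Every embedding of $H-f$ in $A$ is an embedding of $H$ in $G$ with probability at least $\beta_n^{k-1}\bar\Phi(x_n)$. Thus
$$\mathbb E[N_H(G)]\ge n^{v-o(1)}\rho_n^r\kappa_n\gg n^{v-1}.$$
By (8), $N_H(G)$ is at least half its mean with probability tending to one. Since $r'>r$, it follows that $N_H(A)/N_H(G)\to0$ in probability. Also $|G\cap A|/|A|\to0$ in probability.

A thresholding procedure either contains $G$ or is contained in $G$. In the first case, $\mathrm{FDP}_H\ge1-N_H(A)/N_H(G)$. In the second, $|A\setminus R|/|A|\ge1-|G\cap A|/|A|$. This proves (ii).

*Part (iv).* Draw the edges of $A$ independently with probability $2\rho_n$. Then $\rho_nm\le|A|\le3\rho_nm$ with probability tending to one. Let $R'=R$ if $|R|\le\rho_nm\log n$, and $R'=\emptyset$ otherwise.

When $X_a<x_n$, the likelihood ratio is at most $\rho_n^{-r}n^{o(1)}$, so $\mathbb P(a\in A\mid X)\le\rho_n^{1-r}n^{o(1)}$. Hence
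$$\mathbb E|R'\cap A|\le2\rho_nm\beta_n+\rho_nm\,\rho_n^{1-r}n^{o(1)}=o(\rho_nm).$$
With probability tending to one, either $\mathrm{FDP}(R)\ge1-3/\log n$ or $|A\setminus R|/|A|\ge1-o(1)$. The worst-case risk is therefore at least $1-o(1)$. □
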